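# Bayes risk with leading constant one and the price of feature learning in two-layer linear neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer linear network with many outputs can learn from the data which input directions to regularize. Suzuki and Suzuki (2024) proposed a criterion for the first layer and stated that it bounds the predictive risk uniformly, up to a constant factor and an error of order $n^{-1/2}$. We show that this statement fails for data-dependent first layers, and we prove a sharper one for a new criterion. Our bound holds for all first layers at once, has leading constant arbitrarily close to one, and has no $n^{-1/2}$ floor. A first layer given in closed form attains $1+O(\varepsilon)$ times the Bayes risk of an oracle that knows the signal covariance, plus an explicit price for learning the features. No condition on the spectra, the dimension or the number of outputs is needed. We also show that every estimator pays this price on Gaussian two-layer teachers, for every input covariance and teacher spectrum, up to constant factors in risk and sample size. For power-law inputs, this determines how many outputs are needed to reach the Bayes risk.

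## 1 Introduction

The generalization of overparameterized linear models with fixed features is now well understood (Tsigler and Bartlett, 2023). Neural networks differ from these models because they fit the features and the readout on the same sample. Good features reduce the risk, but they have to be estimated, and a theory of feature learning must account for both effects.

Multi-output regression with a two-layer linear network is the simplest setting in which both appear. The first layer $W$ determines a generalized ridge penalty, and the ideal $W$ turns the network into the Bayes estimator associated with the covariance $\Sigma_\beta$ of the signals. Suzuki and Suzuki (2024) proposed to select $W$ by the ridge training objective plus a degrees-of-freedom penalty. Their main theorem states that this criterion bounds the predictive risk of every $W$ at which it is small. They conclude that its minimizer is within a constant factor of the Bayes risk.

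Their bound has an unspecified constant and cannot certify a risk below $n^{-1/2}$. It also contains no cost for estimating $W$, and we will see that it is false for this reason. This leads to the question of this paper:

*Is there a criterion that is valid for every learned first layer and reaches the Bayes risk itself, paying no more for feature learning than any estimator must?*

### 1.1 Contributions

- We introduce a criterion that bounds the predictive risk of all first layers simultaneously, with leading constant $1+O(\varepsilon)$ (Theorem 1). Its main new term charges each learned direction according to how far it reaches into the principal components of the design.
- We construct a first layer in closed form whose risk is at most $1+O(\varepsilon)$ times the Bayes risk plus an explicit price $\Delta$ (Theorem 2). The signals and the input covariance are arbitrary and unknown.
- We prove a matching lower bound for all estimators (Theorem 3). For one hidden feature, $m$ outputs and input eigenvalues $i^{-a}$, the optimal rate is $n^{-1}+(nm)^{-1+1/a}+n^{1-a}$.

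### 1.2 Related work

**Criteria for linear smoothers.** The closest work is Suzuki and Suzuki (2024), which extends Mallows' $C_p$ (Mallows, 1973) to the first layer. Wu and Xu (2020) studied the optimal generalized ridge penalty. Uniform analyses of $C_p$ concern the in-sample risk over ordered, finite or one-parameter families (Kneip, 1994; Arlot and Bach, 2009). We need uniformity over all symmetric smoothers with spectrum in $[0,1]$, and we need the out-of-sample risk.

**Reduced-rank regression.** Bunea et al. (2011) obtained in-sample oracle inequalities in which each unit of rank costs $m+\operatorname{rank}X$ parameters. Our penalty refines this count. Out of sample, Wu et al. (2020) treated Gaussian inputs with eigenvalues $O(i^{-2})$ and $m\approx n$. They obtained a constant multiple of the Bayes rate plus a remainder, which Example 1 improves. Brogat-Motte et al. (2022) analyzed reduced-rank ridge regression under output regularity conditions.

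**Shrinkage and principal components.** Our estimator draws on the singular value shrinkage of Efron and Morris (1972) and on its blockwise form for sequence models (Matsuda, 2022). Chakraborty and Xue (2026) study empirical Bayes shrinkage for multi-response regression. Different regularization levels for different output directions appear in Jin et al. (2023), where those directions are known. The comparison of principal component truncation with ridge regression goes back to Dhillon et al. (2013); see Kim et al. (2026) for random design. The inequality $\mathbb ER_{\rm opt}\ge\mathcal U$ used below is due to Opper and Vivarelli (1999).

## 2 Problem settings and notations

**Multivariate linear regression.** We observe $X\in\mathbb R^{n\times d}$ and
$$Y=(y^{(1)},\dots,y^{(m)})=XB+E,$$
where $B\in\mathbb R^{d\times m}$ is unknown. We put $\Sigma_\beta=BB^\top/m$.

**Assumption 1.** *The rows $x$ of $X$ are i.i.d. and centered, with covariance $\Sigma\succ0$ and $\|\Sigma^{-1/2}x\|_{\psi_2}\le K$. The entries of $E$ are independent of each other and of $X$. They are centered, with variance $\sigma^2>0$ and sub-gaussian norm at most $K\sigma$.*

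**Two-layer linear neural network.** Fix $\lambda>0$. Given $W\in\mathbb R^{d\times d}$, the second layer is
$$\hat\beta_j=WX^\top(XW^\top WX^\top+n\lambda I)^{-1}y^{(j)}.$$
The network estimates $B$ by $\hat B_W=W^\top(\hat\beta_1,\dots,\hat\beta_m)$. Its fitted values are $X\hat B_W=H_WY$, where
$$H_W=XW^\top WX^\top(XW^\top WX^\top+n\lambda I)^{-1}.$$
The predictive risk of an estimator $\hat B$ is $L(\hat B)=\|\hat B-B\|_\Sigma^2/m$, and we write $L(W)=L(\hat B_W)$.

**Notations.** We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|Z\|_\Sigma^2=\operatorname{Tr}(Z^\top\Sigma Z)$. Positive constants $c,C,c_0,C_0$ depend only on $K$. Let $s=\sigma^2/n$ and $\hat\Sigma=X^\top X/n$. The eigenvalues of $\Sigma$ and $\hat\Sigma$, in decreasing order, are $\lambda_i$ and $\hat\lambda_i$, with $\lambda_i=0$ for $i>d$. The spectral projection of $\hat\Sigma$ onto $[0,\tau]$ is $\hat P_\tau$. Define
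$$\mathrm{df}(\tau)=\sum_{i\le d}\frac{\lambda_i}{\lambda_i+\tau},\qquad \tau(q)=\min\{\tau\ge0:\mathrm{df}(\tau)\le q\},\qquad N(\tau)=\#\{i:\lambda_i>\tau\}.$$
The ridge bias of a vector $\beta$ is $b_\tau(\beta)=\|\tau(\Sigma+\tau I)^{-1}\beta\|_\Sigma^2$. Its average over the columns of $B$ is $\bar b_\tau$.

For $\Omega\succeq0$, let $\Lambda=\Omega^{1/2}\Sigma\Omega^{1/2}$ and $\hat\Lambda=\Omega^{1/2}\hat\Sigma\Omega^{1/2}$, and set
$$R_{\rm opt}(\Omega)=s\operatorname{Tr}\big(\Lambda(\hat\Lambda+sI)^{-1}\big),\qquad \mathcal U(\Omega)=s\operatorname{Tr}\big(\Lambda(\Lambda+sI)^{-1}\big).$$
The first quantity is the Bayes risk given $X$ under the prior $\mathcal N(0,\Omega)$ and Gaussian noise. The benchmark of Suzuki and Suzuki is $R_{\rm opt}(\Sigma_\beta)$. Their rate $U_{\rm NN}$ at noise level $\sigma^2$ is within a factor two of $\mathcal U(\Sigma_\beta)$.

## 3 Main results

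### 3.1 Selecting the first layer

The criterion of Suzuki and Suzuki can be written as
$$R(W)=\frac{\langle Y,(I-H_W)Y\rangle}{nm}+\frac{\sigma'^2}{n}\operatorname{Tr}H_W .$$
Their Theorem 1 implies $L(W)\lesssim\max\{R(W)-\sigma^2,\delta\}$ for all $W$ with small $R(W)-\sigma^2$. The stated probability is close to one when $\sigma'^2$ is a large constant and $\delta\gg n^{-1/2}$. The proof uses concentration for a fixed $W$, and the conclusion does not extend to a learned one.

**Proposition 1.** *Let inputs and noise be standard Gaussian, and fix $\lambda$ and $\sigma'^2$. Consider either of the following cases:*

*(a) $d=2n$, $m$ is arbitrary, and all columns of $B$ equal one unit vector;*

*(b) $d=\lfloor n/2\rfloor$, $m=1$ and $B=0$.*

*With probability tending to one, some invertible $W$ satisfies $R(W)-1\le n^{-1/4}$ and $L(W)\ge1/4$.*

In (a), the first layer is wrong in directions that the sample does not see. In (b), it has fitted the noise. We add one term for each failure.

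Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $XX^\top$, in decreasing order of eigenvalues. Let $P_{>i}$ be the projection onto $\operatorname{span}(u_{i+1},\dots,u_n)$. We define the *depth* of a subspace $\mathcal S\subset\mathbb R^n$, and of a symmetric matrix $0\preceq H\preceq I$, by
$$\kappa(\mathcal S)=\sum_{i=0}^{n-1}\dim(P_{>i}\mathcal S),\qquad \kappa(H)=\int_0^1\kappa\big(\operatorname{range}\mathbf 1\{H>u\}\big)\,du .$$
A line has depth $i$ if $u_i$ is the last principal component it uses. Depth thus counts the parameters spent in choosing the features.

Fix $\varepsilon\in(0,1/2]$ and put $q=c_0\varepsilon^2n$, with $c_0$ sufficiently small. Let $\hat\tau$ be the smallest $\tau\ge0$ such that
$$\widehat{\mathrm{df}}(\tau):=\sum_{\hat\lambda_i>0}\frac{\hat\lambda_i}{\hat\lambda_i+\tau}\le4q.$$
With $C_0$ sufficiently large, our criterion is
$$Q(W)=\frac1m\sum_{j=1}^m\Big[\frac1n\|y^{(j)}-XW^\top\hat\beta_j\|^2+\varepsilon\lambda\|\hat\beta_j\|^2\Big]+\frac{\sigma^2}{n}\Big[2\operatorname{Tr}H_W+\frac{C_0\,\kappa(H_W)}{\varepsilon m}\Big]+\frac{\hat\tau}{m}\|\hat P_{\hat\tau}\hat B_W\|^2 .$$
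It uses $\sigma^2$ and $K$, but neither $\Sigma$ nor $\Sigma_\beta$. Write $\hat\sigma^2=\|E\|^2/(nm)$.

**Theorem 1.** *Let Assumption 1 hold and let $t\ge1$. With probability at least $1-Ce^{-t}-Ce^{-c\varepsilon^2n}$, all $W$ simultaneously satisfy*
$$L(W)\le(1+C\varepsilon)\Big\{Q(W)-\hat\sigma^2+\frac C\varepsilon\Big(\bar b_{\tau(q)}+\frac{\sigma^2t}{nm}\Big)\Big\}.$$

Only $Q(W)$ depends on $W$, so the bound applies to the output of any training algorithm. No smallness condition on $Q(W)$ is required. The bias $\bar b_{\tau(q)}$ vanishes if $d\le q$, and it never exceeds $\operatorname{Tr}\Sigma\operatorname{Tr}\Sigma_\beta/q$. Since $\kappa(H_W)\le\min\{n,d\}\operatorname{Tr}H_W$, the depth term is negligible when there are very many outputs.

### 3.2 Evaluation of the criterion at a closed-form first layer

Although $Q$ is not convex, a suitable first layer can be computed by eigendecompositions. Let $p=\#\{i:\hat\lambda_i>\hat\tau\}$, $k_{-1}=0$, and $k_j=\min\{\lfloor2^j\varepsilon^2m\rfloor,p\}$ for $j\ge0$. Let $U_j$ have columns $u_i$ for $k_{j-1}<i\le k_j$, and ignore empty blocks. Put
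$$\theta_j=2\sigma^2m+\frac{C_0\sigma^2k_j}{\varepsilon},\qquad \delta_Y=\frac{\sigma^2}{\sigma^2+2\|Y\|^2},\qquad h_j(z)=\min\Big\{1-\delta_Y,\ \frac{(2-\varepsilon-\theta_j/z)_+}{2(1-\varepsilon)}\Big\},$$
with $h_j(0)=0$. Writing $X^+$ for the pseudoinverse, define
$$\hat H=\sum_jU_j\,h_j(U_j^\top YY^\top U_j)\,U_j^\top,\qquad \hat W=\big(n\lambda\,X^+\hat H(I-\hat H)^{-1}X^{+\top}\big)^{1/2}.$$

The *price of feature learning* is
$$\Delta_q=\frac1m\min_{o_1,\dots,o_m}\ \sum_{l=1}^m\ \min_{\tau\ge\tau(q)}\big\{b_\tau(Bo_l)+sN(\tau)\big\},$$
where the outer minimum is over orthonormal bases of $\mathbb R^m$. It corresponds to rotating the outputs in the best way and giving each rotated output its own regularization level. If $B$ has rank $r$, only $r$ of the $m$ terms need be nonzero.

**Theorem 2.** *Let Assumption 1 hold, let $t\ge1$, and put $\tau_*=\max\{\tau(q),\lambda_{\lfloor\varepsilon^2m\rfloor+1}\}$. With probability at least $1-Ce^{-t}-Ce^{-c\varepsilon^2n}$, every $W$ with $Q(W)\le Q(\hat W)$ satisfies*
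$$\max\{L(W),\,Q(W)-\hat\sigma^2\}\le(1+C\varepsilon)R_{\rm opt}(\Sigma_\beta)+\frac C{\varepsilon^2}\min\{\Delta_q,\bar b_{\tau_*}\}+\frac{C\sigma^2t}{\varepsilon nm}.$$
*The same bound holds with $\mathcal U(\Sigma_\beta)$ in place of $R_{\rm opt}(\Sigma_\beta)$.*

The theorem covers $\hat W$ and any global minimizer of $Q$. The comparison with the Bayes risk in Suzuki and Suzuki required small noise, a bound on the spectral tail, independent coordinates and an invertible $\Sigma_\beta$. None of these is needed here.

### 3.3 Bayes risk optimality

The benchmark $R_{\rm opt}(\Sigma_\beta)$ belongs to an oracle that already knows the features. To measure the cost of learning them, we draw both layers of the teacher at random:
$$B=GDA. \tag{3.1}$$
Here $G\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times m}$ have independent standard Gaussian entries, independent of $(X,E)$. The width $r$ and the diagonal matrix $D$ are arbitrary. Given $G$, the signals are i.i.d. $\mathcal N(0,\Omega)$ with $\Omega=GD^2G^\top$. Let $\gamma_l$ be the eigenvalues of $A^\top D^2A$, and set
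$$\Psi=\frac1m\sum_{\gamma_l>0}\gamma_l\,\tau_l\,\mathrm{df}(\tau_l),\qquad \tau_l=\max\{s/\gamma_l,\ \tau(2n)\}.$$

**Theorem 3.** *Assume (3.1) and Gaussian noise. The input law may be any centered law with covariance $\Sigma\succ0$. For each $\alpha\in(0,1)$ there are $c_\alpha,c'_\alpha>0$, depending only on $\alpha$, such that every estimator $\hat B$, even one that knows $\Sigma$, $\sigma$ and $D$, satisfies with probability at least $1-\alpha$*
$$L(\hat B)\ \ge\ c_\alpha\big(\mathcal U(\Omega)+\Psi\big)\ \ge\ c'_\alpha\big(\mathcal U(\Sigma_\beta)+\Delta_{2n}\big).$$

Compare this with Theorem 2 at $\varepsilon=1/2$. The last term there is $O(t\,\mathcal U(\Sigma_\beta))$ as soon as $\|\Sigma^{1/2}B\|_{\rm op}^2\ge s$. The only other difference is between $\Delta_q$ and $\Delta_{2n}$, and there are two ways to remove it.

- For any $\Sigma$, training on $\lceil8n/c_0\rceil$ samples gives $q\ge2n$ and a smaller $s$. So $\hat W$ matches, up to a constant, the best estimator that uses $n$ samples.
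- If $\tau(q)\le\rho\,\tau(2n)$ with $\rho\ge1$, then $\Delta_q\le\rho^2\Delta_{2n}$, because $b_{\rho\tau}\le\rho^2b_\tau$. For bounded $\rho$, the two theorems then match at the same sample size.

The price can dominate. Take $\Sigma=I$, $d\ge4n$, $r=1$ and $D=d^{-1/2}$. Then $\mathcal U(\Sigma_\beta)\le\sigma^2/n$, while $\Psi\ge\|A\|^2/(2m)$. Every estimator has risk at least of constant order, however many outputs there are. Hence no criterion can achieve the Bayes rate without an additional term.

## 4 Comparison with normal ridge regression

The bound for the learned network is never worse in order than the usual bias–variance expression for optimally tuned ridge regression.

**Corollary 1.** *For $\varepsilon=1/2$, on the event of Theorem 2,*
$$L(\hat W)\le C\min_{\tau\ge\tau(q)}\Big\{\bar b_\tau+s\operatorname{Tr}\big(\Sigma^2(\Sigma+\tau I)^{-2}\big)\Big\}+\frac{C\sigma^2t}{nm}.$$

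The following examples show how much more can be gained.

### 4.1 When there are many outputs

**Example 1.** *If $\operatorname{Tr}\Sigma\le1$ and $\operatorname{Tr}\Sigma_\beta\le1$, then on the event of Theorem 2,*
$$L(\hat W)\le(1+C\varepsilon)R_{\rm opt}(\Sigma_\beta)+\frac{C}{\varepsilon^4\min\{n,m\}}+\frac{C\sigma^2t}{\varepsilon nm}.$$
*If instead $\lambda_i\lesssim i^{-2}$, $\|B\|_{\rm op}\lesssim1$, $\sigma\lesssim1$ and $m\gtrsim n$, then for fixed $\varepsilon$,*
$$mL(\hat W)\le(1+C\varepsilon)\,mR_{\rm opt}(\Sigma_\beta)+O(t/n).$$

Neither statement involves the dimension or the alignment of $\Sigma$ and $\Sigma_\beta$. The second is the setting of Wu et al. (2020, Theorem 1), whose bound has an unspecified leading constant and a remainder larger than $n^{-1/4}$.

### 4.2 When $\lambda_i$ follow a power law

**Example 2.** *Let Assumption 1 hold with $\lambda_i=i^{-a}$, $a>1$, $d\ge4n$ and standard Gaussian noise. Let $B$ follow (3.1) with $r=1$ and $D=1$. Then $R_{\rm opt}(\Sigma_\beta)$ has order $1/n$ in probability. The optimal order of the predictive risk, in probability, is*
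$$n^{-1}+(nm)^{-1+1/a}+n^{1-a},$$
*and $\hat W$ attains it. Moreover:*

1. *If $a>2$ and $m\gg n^{1/(a-1)}$, then $L(\hat W)\le(1+o_P(1))R_{\rm opt}(\Sigma_\beta)$ when $\varepsilon\to0$ slowly enough.*
2. *If $a<2$ or $m\ll n^{1/(a-1)}$, then $L(\hat B)/R_{\rm opt}(\Sigma_\beta)\to\infty$ in probability for every estimator.*
3. *Normal ridge regression with any deterministic penalty has expected risk $\gtrsim n^{-1+1/a}$ for every $m$.*

## 5 Conclusion and future work

We have given a criterion that is valid for every learned first layer, and a closed-form network that attains the oracle Bayes risk with constant near one, plus a price whose order is optimal on Gaussian teachers.

Three questions remain open. The criterion takes $\sigma^2$ and $K$ as inputs, and a data-driven calibration would be useful. The constant in front of the price is not determined. Finally, for irregular spectra, our upper and lower bounds match only after a constant-factor change in sample size.

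## A Proof of Theorem 1

Let $M=XB$ and $\phi(h)=(1-h)^2+\varepsilon h(1-h)$. For symmetric $0\preceq H\preceq I$, define
$$J(H)=\langle Y,\phi(H)Y\rangle+2\sigma^2m\operatorname{Tr}H-\|E\|^2,$$
$$F(H)=\|(I-H)M\|^2+\sigma^2m\operatorname{Tr}H^2,\qquad S(H)=\langle M,(I-H)M\rangle+\sigma^2m\operatorname{Tr}H .$$
Since $n\lambda\sum_j\|\hat\beta_j\|^2=\langle Y,H_W(I-H_W)Y\rangle$, we have
$$nm\,(Q(W)-\hat\sigma^2)=J(H_W)+\frac{C_0\sigma^2}{\varepsilon}\kappa(H_W)+n\hat\tau\|\hat P_{\hat\tau}\hat B_W\|^2. \tag{A.1}$$

*Proof.* Work on the events of Lemmas 1 and 3 below. Put
$$\tau=\tau(q),\qquad B''=\tau(\Sigma+\tau I)^{-1}B,\qquad B'=B-B'',\qquad Z=\hat B_W-B'.$$
Then $\|B''\|_\Sigma^2=m\bar b_\tau$. By (F.3), we may also assume $\|B''\|_{\hat\Sigma}^2\le(1+\varepsilon)m\bar b_\tau$. None of these events depends on $W$. Young's inequality gives
$$mL(W)\le(1+\varepsilon)\|Z\|_\Sigma^2+\frac{2m\bar b_\tau}{\varepsilon},\qquad \|Z\|_{\hat\Sigma}^2\le\frac{1+\varepsilon}{n}\|H_WY-M\|^2+\frac{3m\bar b_\tau}{\varepsilon}.$$
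Lemma 3(i), applied at $\hat\tau$, gives
$$(1-\varepsilon)\Sigma\preceq\hat\Sigma+\varepsilon\hat\tau I\preceq(1+\varepsilon)\hat\Sigma+\varepsilon\hat\tau\hat P_{\hat\tau}.$$
Since $\hat\tau\le\tau$, Lemma 3(iii) gives $\hat\tau\|\hat P_{\hat\tau}B'\|^2\le6m\bar b_\tau$. Using $2\varepsilon\le1$, we obtain
$$(1-\varepsilon)\|Z\|_\Sigma^2\le(1+\varepsilon)\|Z\|_{\hat\Sigma}^2+\hat\tau\|\hat P_{\hat\tau}\hat B_W\|^2+6m\bar b_\tau .$$
Together these inequalities yield
$$L(W)\le(1+C\varepsilon)\Big\{\frac{(1-\varepsilon)\|H_WY-M\|^2}{nm}+\frac{\hat\tau}{m}\|\hat P_{\hat\tau}\hat B_W\|^2+\frac{C\bar b_\tau}{\varepsilon}\Big\}.$$
The left inequality of Lemma 2 and (A.1) complete the proof. $\square$

The rest of this section proves the three lemmas. The first is the main step.

**Lemma 1.** *Given $X$, with probability at least $1-Ce^{-t}$, every orthogonal projection $\Pi$ of $\mathbb R^n$, with rank $r$ and depth $k$, satisfies*
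$$|\langle E,\Pi E\rangle-\sigma^2mr|\le C\sigma^2\big(\sqrt{mr(k+t)}+k+t\big),$$
$$|\langle E,(I-\Pi)M\rangle|\le C\sigma\|(I-\Pi)M\|\sqrt{k+t}.$$

*Proof.* **Types.** Let $\mathcal F_i=\operatorname{span}(u_1,\dots,u_i)$. The *type* of an $r$-dimensional subspace $\mathcal S$ is the set $\pi=\{\pi_1<\dots<\pi_r\}$ of indices at which $\dim(\mathcal S\cap\mathcal F_i)$ increases. This is the classical indexing of Schubert cells. Since $\dim(P_{>i}\mathcal S)=\#\{l:\pi_l>i\}$,
$$\kappa(\mathcal S)=\sum_l\pi_l\ge r^2/2.$$
There are at most $2^k$ types of depth at most $k$. Depth is subadditive under sums of subspaces, because each $\dim(P_{>i}\,\cdot)$ is.

Let $\mathcal L_\pi$ be the space of $n\times r$ matrices whose $l$-th column lies in $\mathcal F_{\pi_l}$, with the operator norm. Its dimension is $\sum_l\pi_l$. By Gram–Schmidt, every projection of type $\pi$ belongs to the compact set
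$$\mathcal P_\pi=\{VV^\top:V\in\mathcal L_\pi,\ V^\top V=I\}.$$
Fix a type $\pi$ of depth $k$ and put $u=t+3k$. By subadditivity, all members of $\mathcal P_\pi$ have depth at most $k$.

**The quadratic term.** For $V,V'$ in the unit ball of $\mathcal L_\pi$, we have $\|VV'^\top\|_{\rm op}\le1$ and $\|VV'^\top\|\le\sqrt r$. Apply (F.2) and Lemma 4 to the bilinear form
$$(V,V')\mapsto\langle E,VV'^\top E\rangle-\sigma^2m\operatorname{Tr}(VV'^\top).$$
This proves the first bound on $\mathcal P_\pi$, with failure probability at most $2e^{-u}$.

**The linear term.** Let $\Pi_*$ minimize $\|(I-\Pi)M\|$ over $\mathcal P_\pi$, and put $M_*=(I-\Pi_*)M$. Neither depends on $E$. For $\Pi\in\mathcal P_\pi$, write $\rho=\|(I-\Pi)M\|$ and
$$(I-\Pi)M=M_*-\Pi M_*+Z,\qquad Z=(I-\Pi)\Pi_*M.$$
Minimality gives $\|M_*\|\le\rho$. Since $Z=(I-\Pi)(M-M_*)$, also $\|Z\|\le2\rho$. We bound the three inner products with $E$.

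First, (F.1) gives $|\langle E,M_*\rangle|\le C\sigma\|M_*\|\sqrt u$.

Second, (F.1) and Lemma 4, applied to $(V,V')\mapsto\langle E,VV'^\top M_*\rangle$, give $|\langle E,\Pi M_*\rangle|\le C\sigma\|M_*\|\sqrt u$ uniformly on $\mathcal P_\pi$.

Third, the rows of $Z$ lie in the fixed row space of $\Pi_*M$. Let $T$ have as columns an orthonormal basis of that space, so that $T$ has at most $r$ columns. The columns of $Z$ lie in $\operatorname{range}\Pi+\operatorname{range}\Pi_*$. This space has dimension at most $2r$, and its type $\pi'$ has depth at most $2k$. Hence
$$Z=V\Theta T^\top,\qquad V\in\mathcal L_{\pi'},\quad\|V\|_{\rm op}\le1,\quad\|\Theta\|=\|Z\|,$$
where $\Theta$ has at most $2r^2\le4k$ entries. For each of the at most $4^k$ possible types $\pi'$, apply (F.1) and Lemma 4 to $(V,\Theta)\mapsto\langle E,V\Theta T^\top\rangle$, with the Frobenius norm on $\Theta$. This gives $|\langle E,Z\rangle|\le C\sigma\|Z\|\sqrt u$ uniformly.

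Adding the three bounds proves the second inequality on $\mathcal P_\pi$. The total failure probability for $\pi$ is at most $C4^ke^{-u}$. Summing over types gives $Ce^{-t}\sum_{k\ge0}(8e^{-3})^k\le Ce^{-t}$. $\square$

**Lemma 2.** *If $C_0$ is large enough, then on the event of Lemma 1 every symmetric $0\preceq H\preceq I$ satisfies*
$$(1-\varepsilon)\|HY-M\|^2-\frac{C_0\sigma^2}{\varepsilon}(\kappa(H)+t)\ \le\ J(H)\ \le\ F(H)+2\varepsilon S(H)+\frac{C_0\sigma^2}{\varepsilon}(\kappa(H)+t).$$

*Proof.* Define $e(H)$ by
$$10\,e(H)=\varepsilon S(H)+C_0\sigma^2(\kappa(H)+t)/\varepsilon.$$
By Young's inequality, both bounds in Lemma 1 are at most $e(\Pi)$ when $C_0$ is large. With $\Pi_u=\mathbf 1\{H>u\}$ we have $H=\int_0^1\Pi_u\,du$, and therefore $e(H)=\int_0^1e(\Pi_u)\,du$.

Let $f,g$ be polynomials with $f(0)=g(1)=0$. Then
$$f(H)=\int_0^1f'(u)\Pi_u\,du,\qquad g(H)=-\int_0^1g'(u)(I-\Pi_u)\,du.$$
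With suprema taken over $[0,1]$, it follows that
$$|\langle E,f(H)E\rangle-\sigma^2m\operatorname{Tr}f(H)|\le\|f'\|_\infty e(H),\qquad|\langle E,g(H)M\rangle|\le\|g'\|_\infty e(H).$$

Now substitute $Y=M+E$. The choice $f=1-\phi$, $g=\phi$, for which $\|\phi'\|_\infty\le2$, gives
$$|J(H)-(1-\varepsilon)F(H)-\varepsilon S(H)|\le6e(H).$$
The choice $f(h)=h^2$, $g(h)=h(1-h)$ gives
$$\big|\|HY-M\|^2-F(H)\big|\le4e(H).$$
The first estimate implies the upper bound. Together they give $(1-\varepsilon)\|HY-M\|^2\le J(H)-\varepsilon S(H)+10e(H)$, which is the lower bound. $\square$

**Lemma 3.** *If $c_0$ is small enough, the following hold with probability at least $1-Ce^{-c\varepsilon^2n}$.*

*(i) For all $\tau\ge\tau(16q)$, we have $(1-\varepsilon)(\Sigma+\tau I)\preceq\hat\Sigma+\tau I\preceq(1+\varepsilon)(\Sigma+\tau I)$.*

*(ii) $\tau(16q)\le\hat\tau\le\tau(q)$.*

*(iii) For all $\tau\ge\tau(q)$ and all $\beta$, with $\beta'=\Sigma(\Sigma+\tau I)^{-1}\beta$,*
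$$\#\{i:\hat\lambda_i>2\tau\}\le N(\tau),\qquad \tau\|\hat P_{2\tau}\beta'\|^2\le6b_\tau(\beta).$$

*Proof.* The vector $(\Sigma+\tau(16q)I)^{-1/2}x$ has covariance of norm at most one and trace at most $16q$. Thus (F.4) with $u=q$ gives (i) at $\tau(16q)$, and hence at every larger $\tau$.

For (ii), apply (F.3) to $(\Sigma+\tau I)^{-1}$ at the two points $\tau=\tau(16q)$ and $\tau=\tau(q)$. With (i), this gives $\mathrm{df}(\tau)/3\le\widehat{\mathrm{df}}(\tau)\le3\,\mathrm{df}(\tau)$ at both. So $\widehat{\mathrm{df}}(\tau(q))\le3q$. If $\tau(16q)>0$, then also $\widehat{\mathrm{df}}(\tau(16q))\ge16q/3>4q$. Monotonicity gives (ii).

For (iii), part (i) gives $\hat\lambda_i\le(1+\varepsilon)\lambda_i+\varepsilon\tau$, which is at most $2\tau$ when $\lambda_i\le\tau$. Moreover,
$$\tau\|\hat P_{2\tau}\beta'\|^2\le3\tau^2\beta'^\top(\hat\Sigma+\tau I)^{-1}\beta'\le6\tau^2\beta^\top\Sigma^2(\Sigma+\tau I)^{-3}\beta\le6b_\tau(\beta).\qquad\square$$

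## B Proof of Theorem 2

*Proof.* Work on the events used in Appendix A and on the event of Lemma 5(ii) for $\Omega=\Sigma_\beta$.

**Step 1: $\hat H$ nearly minimizes a blockwise objective.** Call $H=\sum_jU_jH_jU_j^\top$, with $0\preceq H_j\preceq I$, a block matrix. By subadditivity of depth,
$$\kappa(H)\le\bar\kappa(H):=\sum_jk_j\operatorname{Tr}H_j.$$
Up to a term independent of $H$,
$$J(H)+\frac{C_0\sigma^2}{\varepsilon}\bar\kappa(H)=\sum_j\Big[\operatorname{Tr}\big(U_j^\top YY^\top U_j\,\phi(H_j)\big)+\theta_j\operatorname{Tr}H_j\Big].$$
In an eigenbasis of $U_j^\top YY^\top U_j$, convexity gives $\phi(H_j)_{ii}\ge\phi((H_j)_{ii})$. So it suffices to minimize $z\phi(h)+\theta_jh$ over $h\in[0,1]$ for each eigenvalue $z$. The minimizer is $h_j(z)$ with the cap $1-\delta_Y$ replaced by $1$. The lower cap costs at most $2\delta_Y\|Y\|^2\le\sigma^2$ in total.

The range of $\hat H$ lies in $\operatorname{span}(u_1,\dots,u_p)\subset\operatorname{range}X$. Substitution gives $H_{\hat W}=\hat H$ and $\hat B_{\hat W}=X^+\hat HY$, so $\hat P_{\hat\tau}\hat B_{\hat W}=0$. By (A.1) and Lemma 2, every block matrix $H$ satisfies
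$$nm\,(Q(\hat W)-\hat\sigma^2)\le F(H)+2\varepsilon S(H)+\frac{2C_0\sigma^2}{\varepsilon}\bar\kappa(H)+\frac{C\sigma^2t}{\varepsilon}. \tag{B.1}$$

**Step 2: a comparison matrix.** Fix a deterministic orthonormal basis $o_1,\dots,o_m$ and deterministic levels $\tau_l\ge\tau(q)$. Put $p_l=\#\{i:\hat\lambda_i>2\tau_l\}$. Lemma 3 gives $p_l\le\min\{p,N(\tau_l)\}$.

With $\Gamma=U_0^\top MM^\top U_0$, take $H_0=\Gamma(\Gamma+\sigma^2mI)^{-1}$. For $j\ge1$, let $H_j$ be the projection onto $\operatorname{span}\{U_j^\top Mo_l:p_l>k_{j-1}\}$, and let $r_j$ be its rank.

Block $0$ contributes $\sigma^2m\operatorname{Tr}H_0$ to $F$, twice that to $S$, and at most $\varepsilon^2m\operatorname{Tr}H_0$ to $\bar\kappa$. The nonzero eigenvalues of $MM^\top$ are those of $nm\hat\Lambda$. By interlacing and Lemma 5(ii),
$$\sigma^2m\operatorname{Tr}H_0\le nm\,s\operatorname{Tr}\big(\hat\Lambda(\hat\Lambda+sI)^{-1}\big)\le(1+\varepsilon)\,nm\,\mathcal U(\Sigma_\beta).$$
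Thus block $0$ contributes at most $(1+C\varepsilon)\,nm\,\mathcal U(\Sigma_\beta)$ to (B.1).

On the orthogonal complement of block $0$, the matrix $H$ is a projection, so the contributions to $F$ and $S$ agree. The residual of $Mo_l$ vanishes on every block $j\ge1$ with $k_{j-1}<p_l$. This common contribution is therefore at most
$$\sum_l\|P_{>p_l}Mo_l\|^2+\sigma^2m\sum_{j\ge1}r_j .$$
If $k_{j-1}<p_l$, then $2^{j-1}\varepsilon^2m<p_l$. Summing a geometric series gives
$$\sum_{j\ge1}2^j\varepsilon^2m\,r_j\le4\sum_{l:\,p_l>k_0}p_l .$$
The left side bounds both $\varepsilon^2m\sum_{j\ge1}r_j$ and $\sum_{j\ge1}k_jr_j$.

**Step 3: the truncation bias.** Write $Bo_l=\beta_l'+\beta_l''$ with $\beta_l''=\tau_l(\Sigma+\tau_lI)^{-1}Bo_l$. By Lemma 3(iii),
$$\frac1n\|P_{>p_l}Mo_l\|^2=\|\hat P_{2\tau_l}Bo_l\|_{\hat\Sigma}^2\le2\|\beta_l''\|_{\hat\Sigma}^2+4\tau_l\|\hat P_{2\tau_l}\beta_l'\|^2\le2\|\beta_l''\|_{\hat\Sigma}^2+24\,b_{\tau_l}(Bo_l).$$
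One application of (F.3), to $\sum_l\beta_l''\beta_l''^\top$, bounds the sum over $l$ by $27\sum_lb_{\tau_l}(Bo_l)$. Substituting into (B.1) gives
$$Q(\hat W)-\hat\sigma^2\le(1+C\varepsilon)\,\mathcal U(\Sigma_\beta)+\frac{C}{\varepsilon^2m}\sum_l\Big[b_{\tau_l}(Bo_l)+sN(\tau_l)\mathbf 1\{p_l>k_0\}\Big]+\frac{C\sigma^2t}{\varepsilon nm}.$$

**Step 4: conclusion.** We use this bound for two choices. First take $(o_l,\tau_l)$ attaining $\Delta_q$. Such a choice exists by lower semicontinuity, since the levels may be restricted to $[\tau(q),\max\{\tau(q),\lambda_1\}]$. The sum is then at most $m\Delta_q$.

Next take all $\tau_l=\tau_*$. Then $p_l\le\min\{p,\lfloor\varepsilon^2m\rfloor\}=k_0$, and the sum equals $m\bar b_{\tau_*}$.

Because $b_\tau$ is nondecreasing in $\tau$, we have $\bar b_{\tau(q)}\le\min\{\Delta_q,\bar b_{\tau_*}\}$. Theorem 1 now gives the claim with $\mathcal U(\Sigma_\beta)$. Lemma 5(ii) gives it with $R_{\rm opt}(\Sigma_\beta)$. $\square$

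## C Proof of Proposition 1

*Proof.* Take $W=\zeta ww^\top$ and let $\zeta\to\infty$. Then $H_W$ tends to the projection $\Pi$ onto $Xw$, and every column of $\hat B_W$ is a multiple of $w$.

In case (a), let $\beta$ be the common signal and take $w=X^+X\beta$. Then $L(W)\ge\|(I-X^+X)\beta\|^2$. This variable has law $\mathrm{Beta}(n/2,n/2)$, so it tends to $1/2$ in probability.

In case (b), take $w=X^+Y$. Then $\hat B_W\to w$, so $L(W)\to\|w\|^2$. This variable is distributed as a ratio of independent $\chi^2_d$ and $\chi^2_{n-d+1}$ variables, so it tends to $1$ in probability.

In both cases $(I-\Pi)XB=0$, and hence
$$\lim_{\zeta\to\infty}R(W)\le\frac{\|E\|^2}{nm}+\frac{\sigma'^2}{n}=1+O_P(n^{-1/2}).$$
Both $R$ and $L$ are continuous in $W$. We may therefore choose $\zeta$ finite and perturb $W$ to an invertible matrix. $\square$

## D Proof of Theorem 3

*Proof.* We reveal one layer of the teacher at a time. Fix $\eta\in(0,1)$.

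**Revealing $G$.** Given $(X,Y,G)$, the matrix $B$ is Gaussian with posterior risk $R_{\rm opt}(\Omega)$. Lemmas 6 and 5(i) give
$$L(\hat B)\ge\eta^2\,\mathcal U(\Omega)$$
outside an event of probability at most $\sqrt{e\eta}+\eta$.

**Revealing $A$.** Let $o_l$ be orthonormal eigenvectors of $A^\top D^2A$. The vectors $DAo_l$ are orthogonal, with squared norms $\gamma_l$. So, given $A$, the vectors $Bo_l$ are independent with laws $\mathcal N(0,\gamma_lI)$, and the rotated noise has the same law as $E$. Given $(X,Y,A)$, the matrix $B$ is therefore Gaussian with posterior risk
$$\rho=\frac1m\sum_lR_{\rm opt}(\gamma_lI).$$

For $\gamma>0$ we have $\mathcal U(\gamma I)=s\,\mathrm{df}(s/\gamma)$. On $\ker X$, which has codimension at most $n$, the posterior covariance equals $\gamma I$. Hence $R_{\rm opt}(\gamma I)\ge\gamma\sum_{i>n}\lambda_i$.

If $\tau=\tau(2n)>0$, then $2n=\mathrm{df}(\tau)\le n+\tau^{-1}\sum_{i>n}\lambda_i$, so $\tau\,\mathrm{df}(\tau)\le2\sum_{i>n}\lambda_i$. Considering the two possible values of $\tau_l$, we obtain
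$$\gamma_l\tau_l\,\mathrm{df}(\tau_l)\le\mathcal U(\gamma_lI)+2R_{\rm opt}(\gamma_lI).$$
By Lemma 5(i), $\Psi\le3\rho/\eta$ with probability at least $1-\eta$. Lemma 6 then gives
$$L(\hat B)\ge\eta^2\Psi/3$$
outside an event of probability at most $\sqrt{e\eta}+\eta$.

**The second inequality.** The function $\mathcal U$ is concave, being the trace of a concave function of $\Sigma^{1/2}\Omega\Sigma^{1/2}$. Since $\mathbb E[\Sigma_\beta\mid G]=\Omega$, Jensen's inequality gives $\mathbb E[\mathcal U(\Sigma_\beta)\mid G]\le\mathcal U(\Omega)$.

In the definition of $\Delta_{2n}$, use the basis $o_l$ and the levels $\tau_l$. Directions with $\gamma_l=0$ cost nothing if their level is large. For the others,
$$\mathbb E[b_{\tau_l}(Bo_l)\mid A]\le\gamma_l\tau_l\,\mathrm{df}(\tau_l),\qquad sN(\tau_l)\le2\gamma_l\tau_l\,\mathrm{df}(\tau_l).$$
Hence $\mathbb E[\Delta_{2n}\mid A]\le3\Psi$. By Markov's inequality,
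$$\mathcal U(\Sigma_\beta)\le\mathcal U(\Omega)/\eta,\qquad\Delta_{2n}\le3\Psi/\eta \tag{D.1}$$
with probability at least $1-2\eta$. It remains to choose $\eta$ with $2\sqrt{e\eta}+4\eta\le\alpha$. $\square$

## E Corollary and examples

### E.1 Proof of Corollary 1

Completing the square shows that
$$\mathcal U(\Sigma_\beta)=\min_{T\in\mathbb R^{d\times d}}\Big\{\frac1m\|(I-T)\Sigma^{1/2}B\|^2+s\|T\|^2\Big\}.$$
Take $T=\Sigma(\Sigma+\tau I)^{-1}$, for which the first term is $\bar b_\tau$. Also $\Delta_q\le\bar b_\tau+sN(\tau)$ and $N(\tau)\le4\|T\|^2$. Theorem 2 gives the claim. $\square$

### E.2 Proof of Example 1

In the first case, $\tau(q)\le1/q$ and $\lambda_{\lfloor\varepsilon^2m\rfloor+1}\le1/(\varepsilon^2m)$. Also $\bar b_\tau\le\tau\operatorname{Tr}\Sigma_\beta/4$. Hence $\bar b_{\tau_*}\le C/(\varepsilon^2\min\{n,m\})$.

In the second case, $\mathrm{df}(\tau)\lesssim\tau^{-1/2}$, so $\tau_*\lesssim n^{-2}$ for fixed $\varepsilon$. Therefore
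$$m\bar b_{\tau_*}\le\|B\|_{\rm op}^2\,\tau_*\,\mathrm{df}(\tau_*)\lesssim1/n.$$
Theorem 2 gives both claims. $\square$

### E.3 Proof of Example 2

Constants here may depend on $a$. Comparison with an integral gives $\mathrm{df}(\tau)\lesssim\tau^{-1/a}$, while $\mathrm{df}(\lambda_i)\ge i/2$ for $i\le d$. Hence $\tau(v)\asymp v^{-a}$ for $1\le v\le2n$, and $\mathrm{df}(\tau)\asymp\tau^{-1/a}$ for $\tau(2n)\le\tau\le1$.

In probability, $\gamma_1=\|A\|^2\asymp m$ and $G^\top\hat\Sigma G\asymp G^\top\Sigma G\asymp1$. It follows that
$$\mathcal U(\Omega)\asymp\mathcal U(\Sigma_\beta)\asymp R_{\rm opt}(\Sigma_\beta)\asymp n^{-1},\qquad\Psi\asymp(nm)^{-1+1/a}+n^{1-a}.$$
Theorem 3 gives the lower bound and claim 2.

For fixed $\varepsilon$, the ratio $\tau(q)/\tau(2n)$ is bounded. So (D.1) gives $\Delta_q=O_P(\Psi)$, and Theorem 2, applied conditionally on $B$, gives the upper bound.

Under the hypotheses of claim 1, $\Psi=o_P(1/n)$ and $m\to\infty$. Taking $t=\sqrt m$, we get $L(\hat W)\le(1+C\varepsilon+o_P(1))R_{\rm opt}(\Sigma_\beta)$ for every fixed $\varepsilon$. A diagonal argument lets $\varepsilon\to0$.

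Finally, ridge regression applies to each output a linear map that depends only on $X$. Its expected risk therefore depends on the signals only through their second moment, which is $I$. So that risk is at least $\mathbb ER_{\rm opt}(I)\ge\mathcal U(I)\asymp n^{-1+1/a}$, by Lemma 5(i). $\square$

## F Auxiliary lemmas

We use four standard inequalities under Assumption 1. For a fixed matrix $T$ of the appropriate size and $u>0$, each of the following holds with probability at least $1-2e^{-u}$:
$$|\langle E,T\rangle|\le C\sigma\|T\|\sqrt u, \tag{F.1}$$
$$|\langle E,TE\rangle-\sigma^2m\operatorname{Tr}T|\le C\sigma^2\big(\|T\|\sqrt{mu}+\|T\|_{\rm op}u\big). \tag{F.2}$$
These are the sub-gaussian Hoeffding inequality (Vershynin, 2018) and the Hanson–Wright inequality for $I_m\otimes T$ (Rudelson and Vershynin, 2013).

For fixed $T\succeq0$, the triangle inequality gives $\|x^\top Tx\|_{\psi_1}\le K^2\operatorname{Tr}(\Sigma T)$. By Bernstein's inequality, with probability at least $1-2e^{-c\varepsilon^2n}$,
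$$|\operatorname{Tr}(\hat\Sigma T)-\operatorname{Tr}(\Sigma T)|\le\varepsilon\operatorname{Tr}(\Sigma T). \tag{F.3}$$

Lastly, let a fixed linear image of $x$ have covariance $\Sigma'\preceq I$ and sample covariance $\hat\Sigma'$. By Koltchinskii and Lounici (2017, Theorem 9), with probability at least $1-Ce^{-u}$,
$$\|\hat\Sigma'-\Sigma'\|_{\rm op}\le C\Big(\sqrt{\frac{\operatorname{Tr}\Sigma'+u}{n}}+\frac{\operatorname{Tr}\Sigma'+u}{n}\Big). \tag{F.4}$$

**Lemma 4.** *Let $\Phi$ be a random bilinear form on two normed spaces whose dimensions sum to $k$. Suppose that $\Pr(|\Phi(x,y)|>\psi(u))\le2e^{-u}$ for all $u>0$ and all fixed $x,y$ in the unit balls. Then, with probability at least $1-2e^{-u}$, the supremum of $|\Phi|$ over the unit balls is at most $2\psi(u+3k)$.*

*Proof.* The two balls have $1/4$-nets with at most $9^k\le e^{3k}$ pairs of points. By bilinearity, the supremum is at most twice the maximum over these pairs. Apply a union bound. $\square$

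**Lemma 5.** *(i) For fixed $\Omega_l\succeq0$, put $\bar R=\sum_lR_{\rm opt}(\Omega_l)$ and $\bar{\mathcal U}=\sum_l\mathcal U(\Omega_l)$. Assuming only $\mathbb E\hat\Sigma=\Sigma$, we have $\mathbb E\bar R\ge\bar{\mathcal U}$ and $\Pr(\bar R\ge\eta\bar{\mathcal U})\ge1-\eta$ for every $\eta\in(0,1)$.*

*(ii) Under Assumption 1, for fixed $\Omega\succeq0$, with probability at least $1-4e^{-c\varepsilon^2n}$,*
$$R_{\rm opt}(\Omega)\ge(1-\varepsilon)\,\mathcal U(\Omega),\qquad s\operatorname{Tr}\big(\hat\Lambda(\hat\Lambda+sI)^{-1}\big)\le(1+\varepsilon)\,\mathcal U(\Omega).$$

*Proof.* Let $T=(\Lambda+sI)^{-1}$. For every real $\eta$, completing the square gives
$$(\hat\Lambda+sI)^{-1}\succeq2\eta T-\eta^2T(\hat\Lambda+sI)T.$$
Hence
$$R_{\rm opt}(\Omega)\ge2\eta\,\mathcal U(\Omega)-\eta^2\xi,\qquad\xi=s\operatorname{Tr}\big(T\Lambda T(\hat\Lambda+sI)\big)\ge0,\qquad\mathbb E\xi=\mathcal U(\Omega).$$
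For (i), sum over $l$. The choice $\eta=1$ gives the bound in expectation. Markov's inequality gives $\sum_l\xi_l\le\bar{\mathcal U}/\eta$ with probability at least $1-\eta$, which proves the second claim.

For (ii), (F.3) gives $\xi\le(1+\varepsilon)\mathcal U(\Omega)$, and we take $\eta=1$. Next, the map $\Lambda\mapsto s\operatorname{Tr}(\Lambda(\Lambda+sI)^{-1})$ is concave with gradient $s^2T^2$. By (F.3) again, its value at $\hat\Lambda$ is at most
$$\mathcal U(\Omega)+s^2\operatorname{Tr}\big(T^2(\hat\Lambda-\Lambda)\big)\le\mathcal U(\Omega)+\varepsilon s^2\operatorname{Tr}(T^2\Lambda)\le(1+\varepsilon)\,\mathcal U(\Omega).\qquad\square$$

**Lemma 6.** *Let $B$ be Gaussian, let $\rho=\mathbb E\|B-\mathbb EB\|_\Sigma^2/m$, and let $\hat B$ be fixed. Then $\Pr(L(\hat B)<\eta\rho)\le\sqrt{e\eta}$ for every $\eta>0$.*

*Proof.* We may assume $\rho>0$. Up to a nonnegative additive constant, $L(\hat B)=\sum_iw_i(z_i+a_i)^2$, where the $z_i$ are independent standard Gaussians, $w_i\ge0$ and $\sum_iw_i=\rho$. Therefore
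$$\mathbb Ee^{-uL(\hat B)}\le\prod_i(1+2uw_i)^{-1/2}\le(1+2u\rho)^{-1/2}.$$
Markov's inequality with $u=1/(2\eta\rho)$ gives the result. $\square$
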